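# HOW OFTEN DOES STOCHASTIC DECOMPOSITION CHANGE ITS INCUMBENT?

Claude

*Autonomous unpublished manuscript*

We count the changes of incumbent in the original, unregularized stochastic decomposition algorithm. Suppose that the optimal solution is unique and lies in the relative interior of a $d$-dimensional face of the feasible region. Suppose also that its recourse cost is bounded away from the lower bound used by the algorithm, and that the master problem returns basic solutions. If $d\ge2$, then almost surely the first $k$ iterations contain $O(\sqrt{k\log\log k})$ changes, and $O(\log k)$ changes under quadratic growth. This stability costs accuracy. With finitely many outcomes and $d\ge2$, the candidates eventually stay at least a constant times $1/k$ from the optimum, whereas a nondegenerate optimum with $d\le1$ is found exactly. With a continuous density, second-order conditions and $d\ge2$, the count has order $\log k$, and the incumbent is not asymptotically equivalent to the sample average solution. For $d=1$ and acceptance parameter below $1/2$, the count is $k^{1-o(1)}$ and equivalence holds. A different update of the old cuts restores exactness and equivalence, respectively, for every $d$.

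## 1. Introduction.

Consider the two-stage linear program with recourse

$$
\text{(P)}\qquad \min_{x\in X}\ f(x)=cx+E[h(x,\tilde\omega)],\qquad h(x,\omega)=\min\{gy\mid Wy=\omega-Tx,\ y\ge0\}.
$$

The stochastic decomposition (SD) algorithm of Higle and Sen [1991] draws one observation per iteration. It computes cuts at two points, a candidate $x^k$ and an incumbent $\bar x^{k-1}$, and shrinks every other cut toward the lower bound $0$ on $h$. The candidate replaces the incumbent if it realizes more than a fraction $r$ of the decrease that the cuts predicted.

Higle and Sen repeatedly distinguish the case in which the incumbent changes finitely often from the case in which it does not. Their termination tests differ between the two cases, and their implementation stops when the first appears to hold. We ask which case occurs, and how fast the number $m_k$ of changes in $k$ iterations grows.

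The answer also tells us whether SD makes full use of its observations. Let $\hat x^k$ solve the sample average approximation (SAA) built from the same $k$ observations. With finitely many outcomes and a unique optimum $x^*$, one has $\hat x^k=x^*$ eventually (Shapiro and Homem-de-Mello [2000]). Under second-order conditions and strict complementarity, $\hat x^k$ is asymptotically normal (King and Rockafellar [1993], Shapiro [1993]). We call SD *exact* if, with probability one, $\bar x^k=x^*$ eventually. We call it *efficient* if $\sqrt k(\bar x^k-\hat x^k)\to0$ in probability.

Both properties turn out to depend on the dimension $d$ of the smallest face of $X$ containing $x^*$. Assume that $x^*$ is unique, that $h(x^*,\cdot)$ is bounded away from zero, and that the master returns basic solutions. We prove the following.

| | Finitely many outcomes | Continuous density, with the second-order conditions of §5 |
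|---|---|---|
| $d=0$ | exact, if $x^*$ is nondegenerate | exact |
| $d=1$ | exact, if $x^*$ is nondegenerate | $m_k=k^{1-o(1)}$ and efficient, if $r<1/2$ |
| $d\ge2$ | $m_k\asymp\log k$ and error $\asymp1/k$, barring an accidental hit of $x^*$ | $m_k\asymp\log k$ and not efficient |

The reason is that a basic solution on a face of dimension $d$ needs $d+1$ active cuts, while SD keeps only two cuts up to date.

For an example, take $X=[-1,1]^n$, $c=0$ and $h(x,\omega)=b+\sum_i|\omega_i-x_i|$ with $b\ge0$, and start at $x^1\ne0$. First let the $\tilde\omega_i$ be independent and uniform on $\{-1,0,2\}$, so that $x^*=0$. Then SD is exact if $n=1$ or $b=0$. If $n\ge2$ and $b$ is irrational, it never visits $x^*$. Next give the $\tilde\omega_i$ a continuous, compactly supported density that is positive at its median $0$, and take $b>0$ and $r<1/2$. The incumbent then changes $k^{1-o(1)}$ times when $n=1$, but only about $\log k$ times when $n=2$.

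Earlier analyses of SD concern convergence and upper bounds on the error. Higle and Sen [1994] and Yakowitz [1994] introduced regularized master problems. Sen and Liu [2016] proved convergence of the whole incumbent sequence for the regularized method, and Liu and Sen [2020] obtained a rate for problems with a quadratic first stage. We know of no earlier count of the incumbent changes, and of no earlier result separating SD from SAA in exactness or efficiency. The efficiency question has been studied for other algorithms. Duchi and Ruan [2021] show that dual averaging can fail to be efficient on constrained problems. Chen, Fu, Tu and Zhang [2026] show that $O(\log k)$ subgradient steps on a fixed sample can reproduce the SAA limit law.

In §2 we state the algorithm and study the ages of its cuts. A bound on $m_k$ for general distributions is proved in §3. The two columns of the table are established in §4 and §5, where we also show that the loss of efficiency can be arbitrarily large. The modified update is treated in §6, and the cases left open are listed in §7.

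## 2. The ages of the cuts.

### 2.1. Notation and assumptions.

We make the following assumptions. The first three are those of Higle and Sen [1991].

**A1.** The set $\{\pi\mid\pi W\le g\}$ is a nonempty polytope, with vertex set $V$.

**A2.** $X\subset\mathbb R^n$ is a nonempty polytope, and the support $\Omega$ of $\tilde\omega$ is compact.

**A3.** $h\ge0$ on $X\times\Omega$.

**A4.** (P) has a unique solution $x^*$, with value $f^*$.

**A5.** The master returns a basic solution, that is, a vertex of the epigraph of its objective over $X$.

All ties are broken by measurable rules that use only the history of the algorithm. We use the following notation.

- $F$ is the smallest face of $X$ containing $x^*$, and $d=\dim F$.
- $F_0$ is the subspace parallel to $F$, and $\Pi$ is the orthogonal projection onto $F_0$.
- $a=\min_{\omega\in\Omega}h(x^*,\omega)$ and $h_{\max}=\max_{X\times\Omega}h$.
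- $\Lambda>0$ is an upper bound on $|c|$ and on $|c-\pi T|$ for $\pi\in V$.
- For nonempty $U\subseteq V$, $h^U(x,\omega)=\max_{\pi\in U}\pi(\omega-Tx)$ and $f^U(x)=cx+E[h^U(x,\tilde\omega)]$. These functions are defined on all of $\mathbb R^n$.

A statement holds for *late* $k$ if, with probability one (wp1), it holds for all but finitely many $k$. A *run* is a set of consecutive iterations. Unless stated otherwise, the positive constants $C,\kappa$ and those implicit in $O(\cdot)$ and $\asymp$ may depend on the sample path, and may change from line to line.

We sometimes replace $h$ by $h+b$, which is done by appending the row $y^+-y^-=b$ with cost $y^+-y^-$. This leaves the solution of (P) unchanged. For SD it is equivalent to using the lower bound $-b$ in place of $0$.

### 2.2. The algorithm.

We multiply the approximation $f_k$ of Higle and Sen by $k$, and write $M_k=kf_k$. To *compute a cut at $z$* in iteration $k$ is to form the affine function

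$$
x\mapsto\sum_{t=1}^k[cx+\pi_t(\omega^t-Tx)],\qquad \pi_t\in\operatorname*{argmax}_{\pi\in V_k}\pi(\omega^t-Tz).
$$

We call $k$ the *date* of this cut. Begin with any $x^1=\bar x^0=\bar x^1\in X$ and $V_0=\emptyset$. Iteration $k$ is as follows, with Steps 3b and 4 omitted when $k=1$.

**Step 1.** Draw an independent observation $\omega^k$.

**Step 2.** Obtain $V_k$ by adding to $V_{k-1}$ optimal dual vertices $\pi(x^k,\omega^k)$ and $\pi(\bar x^{k-1},\omega^k)$.

**Step 3.** (a) Compute a cut at $x^k$. (b) Replace the incumbent's cut by one newly computed at $\bar x^{k-1}$. (c) Add $cx$ to every other cut. Let $M_k$ be the maximum of the cuts.

**Step 4.** Put $\Theta_k=M_{k-1}(\bar x^{k-1})-M_{k-1}(x^k)\ge0$ and $r_k=rk/(k-1)$, where $0<r<1$. Set $\bar x^k=x^k$ if

$$
M_k(\bar x^{k-1})-M_k(x^k)>r_k\Theta_k, \tag{1}
$$

and set $\bar x^k=\bar x^{k-1}$ otherwise.

**Step 5.** Let $x^{k+1}$ minimize $M_k$ over $X$.

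After division by $k$, Step 3c is the usual multiplication of the recourse coefficients by $(k-1)/k$. Let $I_k$ be the indicator of (1), and let $m_k=\sum_{2\le t\le k}I_t$. Two facts follow directly from Step 3.

**F1.** At most two cuts of $M_k$ have date $k$, and one of them was computed at $\bar x^k$. At most one cut has any given earlier date.

**F2.** For $j\le k$, some cut of $M_k$ was computed at $x^j$ and has its date in $[j,k]$.

### 2.3. Limiting behavior.

Since $V$ is finite, $V_k$ equals a random set $V_\infty$ for late $k$. We first bound the effect of the undiscovered vertices.

**LEMMA 1.** *Let $z^k=x^k$ for all $k$, or $z^k=\bar x^{k-1}$ for all $k$. Put $\delta_k(\omega)=h(z^k,\omega)-h^{V_\infty}(z^k,\omega)$. Then, wp1, $\sum_k\int\delta_k\,dP<\infty$ and $\max_\Omega\delta_k\to0$. If $\Omega$ is finite, then $\delta_k=0$ on $\Omega$ for late $k$.*

**PROOF.** Both $z^k$ and $V_{k-1}$ are determined before $\omega^k$ is drawn. Let $q_k$ be the conditional probability that $h^{V_{k-1}}(z^k,\omega^k)<h(z^k,\omega^k)$. Each occurrence of this event adds a vertex, so the conditional Borel–Cantelli lemma gives $\sum q_k<\infty$.

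For late $k$ we have $q_k=P\{\delta_k>0\}$. Since the $\delta_k$ are uniformly bounded, the first and last assertions follow. The $\delta_k$ are also uniformly Lipschitz, and balls of a fixed radius centered in $\Omega$ have probabilities bounded away from zero. This gives the second assertion. ∎

**LEMMA 2.** *Wp1, $\bar x^k\to x^*$, and $h^{V_\infty}(x^*,\cdot)=h(x^*,\cdot)$ on $\Omega$.*

**PROOF.** By A3 and the uniform law of large numbers, $f_k\le f+o(1)$ uniformly on $X$. By Lemma 1, a cut computed at $z$ on date $t$ has value $t(f(z)+o(1))$ there. Thus $f_k(x^k)=f(x^k)+o(1)$, and both $f_k$ and $f_{k-1}$ equal $f+o(1)$ at $\bar x^{k-1}$. In particular, $f(\bar x^k)\le f(\bar x^{k-1})+o(1)$.

Fix $\rho>0$, and choose $N$ so that any $N$ points of $X$ include two within distance $\rho$. Each run of length $N$ then contains $j<k$ with $|x^j-x^k|\le\rho$. By F2,

$$
f(x^k)-2\Lambda\rho-o(1)\le f_{k-1}(x^k)\le f_{k-1}(x^*)\le f^*+o(1).
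$$

If $x^k$ is rejected, the failure of (1) gives

$$
f(\bar x^k)-f(x^k)\le r[f(\bar x^k)-f(x^k)+2\Lambda\rho]+o(1).
$$

Whether or not $x^k$ is rejected, it follows that $f(\bar x^k)\le f^*+2\Lambda\rho/(1-r)+o(1)$. These indices $k$ have bounded gaps, so the same bound holds along the whole sequence. Now let $\rho\to0$ and use A4. The second assertion follows from Lemma 1. ∎

From here through §5, either $\Omega$ is finite or $a>0$. If $\Omega$ is finite, put $U=V$ and $B=X$. Otherwise put $U=V_\infty$, and let $B$ be an open ball about $x^*$ such that $h^U\ge0$ on $B\times\Omega$. Such a ball exists by Lemma 2. Define

$$
\ell_t(x)=cx+h^U(x,\omega^t),\qquad L_k=\sum_{t\le k}\ell_t .
$$

A cut that was equal to $A$ on its date $t$ falls short of $L_k$, in iteration $k$, by

$$
[L_t(x)-A(x)]+\sum_{s=t+1}^k h^U(x,\omega^s). \tag{2}
$$

The bracket is nonnegative. For late $t$ it vanishes at the point where the cut was computed. Hence $M_k\le L_k$ on $B$. We shall follow three quantities:

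$$
G_k=L_k(\bar x^{k-1})-L_k(x^k),\quad D_k=L_{k-1}(x^k)-M_{k-1}(x^k),\quad Z_k=L_k(\bar x^k)-\min_XL_k .
$$

They are the gain offered by the candidate, the deficit of the model at the candidate, and the sample gap of the incumbent.

For late $k$, a change implies $G_k>r_k\Theta_k$, and the converse holds if $x^k\in B$. Moreover,

$$
G_k=\Theta_k-D_k+\ell_k(\bar x^{k-1})-\ell_k(x^k). \tag{3}
$$

**LEMMA 3.** (a) *For late $k$ with $x^k\in B$,*

$$
L_{k-1}(\bar x^k)-\min_XM_{k-1}\le\frac{D_k+\Lambda|x^k-\bar x^{k-1}|}{1-r_k}. \tag{4}
$$

(b) *Let $d\ge2$ and $a>0$. Wp1, $\liminf D_k\ge(d-1)a$ along every subsequence on which $x^k\to x^*$. Moreover, $\Theta_k\ge(d-1)a$ at every late change.*

**PROOF.** (a) If $x^k$ is accepted, the left side is $D_k\ge0$. Otherwise it is $\Theta_k$, and (4) follows from (3) and $G_k\le r_k\Theta_k$.

(b) Near $x^*$, the active constraints of $X$ have rank at most $n-d$. By A5, at least $d+1$ cuts of $M_{k-1}$ are active at $x^k$. By F1, one of them has date at most $k-d$. For this cut the sum in (2) has at least $d-1$ terms, each at least $a-o(1)$. This proves the first assertion.

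Along the changes, both $x^k$ and $\bar x^{k-1}$ tend to $x^*$. Therefore $(1-r)\Theta_k\ge\Theta_k-G_k=D_k-o(1)$, which gives the second assertion. ∎

## 3. A bound for general distributions.

Lemma 3(b) says that, when $d\ge2$ and $a>0$, every late change gains at least a fixed amount of total sample cost. We now bound the number of such gains.

**THEOREM 4.** *Assume A1–A5, $d\ge2$ and $a>0$. Then $m_k=O(\sqrt{k\log\log k})$ wp1. If, in addition, $f(x)-f^*\ge\kappa|x-x^*|^2$ on $X$ for some $\kappa>0$, then $m_k=O(\log k)$ wp1.*

**PROOF.** Put $\Delta_k=f(\bar x^k)-f^*$ and

$$
Y_k=M_k(\bar x^k)-\sum_{t\le k}[cx^*+h(x^*,\omega^t)].
$$

The process $Y_k$ is adapted, and equals $L_k(\bar x^k)-L_k(x^*)$ for late $k$. Step 2 ensures that $h^U=h$ at $(\bar x^{k-1},\omega^k)$. Thus, for late $k$,

$$
Y_k-Y_{k-1}=\Delta_{k-1}+\xi_k-I_kG_k,
$$

where

$$
\xi_k=c(\bar x^{k-1}-x^*)+h(\bar x^{k-1},\omega^k)-h(x^*,\omega^k)-\Delta_{k-1}.
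$$

The $\xi_k$ are martingale differences with $|\xi_k|\le2\Lambda|\bar x^{k-1}-x^*|$.

Let $\Phi(y)=y$ for $y\le0$ and $\Phi(y)=\log(1+y)$ for $y\ge0$. Put $\phi_k=\Phi'(Y_k)=1/(1+Y_k^+)$. Since $\min_XM_{k-1}\le L_{k-1}(x^*)$, we have $\Theta_k\ge Y_{k-1}$. At a late change, Lemma 3(b) therefore gives

$$
\phi_{k-1}G_k\ge\frac{r\max\{a,Y_{k-1}^+\}}{1+Y_{k-1}^+}\ge\frac{ra}{1+a}.
$$

Summing the tangent inequalities for the concave function $\Phi$, we obtain

$$
\frac{ra}{1+a}\,m_K\le O(1)-\Phi(Y_K)+\sum_{k<K}\phi_k\Delta_k+\sum_{k<K}\phi_k\xi_{k+1}. \tag{5}
$$

The numbers $\sigma_k=f(\bar x^k)-f^U(\bar x^k)\ge0$ are summable by Lemma 1. Let $\nu_k$ be as in Lemma A1 of the appendix, and put

$$
R_k=\max_{x\in X}\{\nu_k|x-x^*|-\tfrac k2(f(x)-f^*)\}\ge0 .
$$

Since $f^U(x^*)=f^*$, we have $Y_k\ge k\Delta_k/2-k\sigma_k-R_k$. Hence

$$
\phi_k\Delta_k\le2(1+R_k)/k+2\sigma_k,\qquad -\Phi(Y_K)\le K\sigma_K+R_K .
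$$

Every interval $[k,2k]$ contains an index $K$ with $K\sigma_K\le2\sum_t\sigma_t$. As $m_k$ is nondecreasing, it suffices to bound (5) at these indices.

By Lemma A1, $R_k=O(\sqrt{k\log\log k})$. The last sum in (5) is a martingale with bounded increments, so it is $O(\sqrt{K\log\log K})$. This proves the first assertion.

Under quadratic growth, $R_k\le\nu_k^2/(2\kappa k)$. Lemma A1 then gives $R_K=O(\log\log K)$ and $\sum_{k<K}\phi_k\Delta_k=O(\log K)$. The conditional variances of the martingale sum to at most $(4\Lambda^2/\kappa)\sum_{k<K}\phi_k\Delta_k$. By the strong law for martingales, the last sum in (5) is also $O(\log K)$. ∎

## 4. Finitely many outcomes.

When $\Omega$ is finite, $f$ is polyhedral. Call $x^*$ *nondegenerate* if $\dim\partial f(x^*)=d$.

This is the usual situation. The point $x^*$ is relatively interior to a cell of linearity of $f$ of dimension $n-\dim\partial f(x^*)$. By uniqueness, the subspace parallel to this cell meets $F_0$ only at $0$, so $\dim\partial f(x^*)\ge d$. If the inequality is strict, the two subspaces do not span $\mathbb R^n$. Such a cell and face meet only for a null set of translates of $X$.

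**THEOREM 5.** *Assume A1–A5, and let $\Omega$ be finite.*

(a) *SD is exact if $a=0$. It is also exact if $\dim\partial f(x^*)\le1$, and in particular if $x^*$ is nondegenerate and $d\le1$.*

(b) *Let $a>0$ and $d\ge2$. Then, wp1,*

$$
\liminf_{k\to\infty}k|x^k-x^*|\ge\frac{(d-1)a}{2\Lambda}.
$$

*Furthermore, wp1, either the incumbent is eventually $x^*$, or*

$$
f(\bar x^k)-f^*\asymp\frac1k,\qquad 0<\liminf\frac{m_k}{\log k}\le\limsup\frac{m_k}{\log k}\le\frac1{\log(1/(1-r))}.
$$

(c) *Let $d\ge2$ and $x^1\ne x^*$. For all but countably many $b>0$, SD applied to $h+b$ has $x^k\ne x^*$ for every $k$, so that the second alternative in* (b) *holds.*

**PROOF.** We begin with three observations.

First, $f(x)-f^*\ge\kappa|x-x^*|$ on $X$. Since the empirical frequencies converge,

$$
L_k(x)-L_k(x^*)=(1+o(1))\,k\,(f(x)-f^*)\quad\text{uniformly on }X. \tag{6}
$$

Thus $x^*$ is the unique minimizer of $L_k$ for late $k$.

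Second, choose a ball $B_0$ about $x^*$ such that, for $x\in B_0$ and $\omega\in\Omega$, every vertex optimal at $(x,\omega)$ is optimal at $(x^*,\omega)$. For late $k$, the incumbent's cut then agrees with $L_k$ at $x^*$. If $x^k=x^*\ne\bar x^{k-1}$ for a late $k$, it follows that $\Theta_k=Z_{k-1}>0$ and $G_k=(1+o(1))\Theta_k$. So *a late candidate equal to $x^*$ becomes the incumbent*, and by (6) it is never replaced.

Third, call two points equivalent if the same vertices are optimal at both, for every $\omega\in\Omega$. Let $N$ be the number of classes. Every late run of length $N+1$ contains $j<k$ with $x^j$ and $x^k$ equivalent. By F2, $M_{k-1}$ contains a cut computed at $x^j$ on some date $t\ge j$. On that date it agreed with $L_t$ at $x^k$. By (2), $D_k\le Nh_{\max}$, and (4) shows that $Z_k$ is bounded at these indices. They have bounded gaps, and $Z_k\le Z_{k-1}+\Lambda\operatorname{diam}X$ for late $k$. Hence $Z_k=O(1)$.

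(a) Suppose $h(x^*,\omega_0)=0$ for some $\omega_0\in\Omega$. Infinitely many runs of length $N+1$ consist entirely of the observation $\omega_0$. Take $j,t,k$ as above in a late run of this kind. Since

$$
L_{k-1}(x^k)-L_{k-1}(x^*)\le D_k=O(1),
$$

we have $x^k\in B_0$. The vertices in the cut of date $t$ are therefore optimal at $x^*$ as well as at $x^k$. By (2), this cut still agrees with $L_{k-1}$ at $x^*$. Its value at $x^k$ is at most $M_{k-1}(x^k)\le L_{k-1}(x^*)$. Subtracting the two values gives

$$
L_t(x^k)-L_t(x^*)\le N\Lambda|x^k-x^*|.
$$

By (6), $x^k=x^*$. Hence SD is exact.

Now suppose $\dim\partial f(x^*)\le1$. The subdifferentials of the functions $h(\cdot,\omega)$ at $x^*$ are then points or parallel segments. So there is a fixed hyperplane $\mathcal H$ through $x^*$ such that, on $B_0$, each $L_k$ is the maximum of two affine functions that agree on $\mathcal H$. A late cut computed at $z\in B_0$ agrees, on its date, with $L_k$ on $\mathcal H\cap B_0$. If $z\notin\mathcal H$, it does so on the whole closed half of $B_0$ containing $z$.

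Assume there are infinitely many changes. Then no late candidate equals $x^*$. At a late change,

$$
M_{k-1}(x^k)\le L_{k-1}(x^*)<L_{k-1}(x^k),
$$

so the incumbent's cut does not agree with $L_{k-1}$ at $x^k$. Consequently late incumbents lie off $\mathcal H$, and successive ones lie on opposite sides of it. At a late change, the two cuts of date $k$ therefore give $M_k=L_k$ on $B_0\cap X$. This forces $x^{k+1}=x^*$, a contradiction. There is thus a last incumbent, and it is $x^*$ by Lemma 2.

(b) The incumbent's cut agrees with $L_{k-1}$ at $x^*$, so $D_k\le2\Lambda k|x^k-x^*|$. The first assertion follows from Lemma 3(b).

If the incumbent is not eventually $x^*$, it changes infinitely often by Lemma 2. An incumbent adopted at a late iteration $j$ has error at least $\kappa/j$. On the other hand, (6) and $Z_k=O(1)$ give $\Delta_k=f(\bar x^k)-f^*\le C/k$. Thus $\Delta_k\asymp1/k$, and the incumbent adopted at $j$ cannot survive beyond iteration $Cj/\kappa$. This gives the lower bound on $m_k$.

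At a late change $G_k\ge r\Theta_k\ge rZ_{k-1}$. By (6), $\Delta_k\le(1-r+o(1))\Delta_{k-1}$. Since $\Delta_k\ge\kappa/k$, the upper bound follows.

(c) A cut of date $t$ in $M_k$ has value $kcx^*+tb+\alpha$ at $x^*$, where $\alpha$ belongs to a countable set that does not depend on $b$. For all but countably many $b$, cuts of different dates never agree at $x^*$. But $x^{k+1}=x^*$ requires at least three active cuts, and by F1 these cannot all have the same date. ∎

**REMARK.** A proximal term does not, in general, remove the lower bound in (b). Suppose that a quadratic proximal term of bounded weight, centered at the incumbent, is added to $f_k$, and that old cuts may be discarded. Suppose also that $\bar x^k\to x^*$, and that equal observations receive the same vertex within a cut.

The slopes of the two current cuts of $f_k$ then approach the finite set of vectors $c-\sum_\omega P(\omega)\pi_\omega T$, with $\pi_\omega\in V$. For almost every $c$, no convex combination of two of these vectors is orthogonal to a face of $X$ of dimension at least two. If $d\ge2$, the optimality conditions of the master therefore force an older cut to be active at late candidates tending to $x^*$. Along these, $\liminf D_k\ge a$, and we obtain $\liminf k|x^k-x^*|\ge a/(2\Lambda)$ as before.

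## 5. Continuous distributions.

### 5.1. Further notation and assumptions.

Throughout this section we assume A1–A5, $a>0$, and the following.

**C1.** After deleting any rows in which $\tilde\omega$ is constant and $T$ is zero, $\tilde\omega$ has a density $p$ that is continuous on the whole space.

**C2.** $\nabla f(x^*)(x-x^*)>0$ for all $x\in X\setminus F$.

**C3.** The Hessian $H=\nabla^2f(x^*)$ and the covariance matrix $\Sigma$ of $c-\pi(x^*,\tilde\omega)T$ are positive definite on $F_0$.

The derivatives exist by Lemma A2 of the appendix. That lemma and Lemma 2 also show that $f^U$ and $f$ have the same value, gradient and Hessian at $x^*$. By C2 and C3, both functions grow quadratically on $X$ away from $x^*$.

Let $y^k$ be a measurably chosen minimizer of $L_k$ on $X$. Let $H_0$ be the restriction of $\Pi H$ to $F_0$, and put

$$
\eta_k=\frac{\log^5k}{k},\qquad S_k=\Pi\sum_{t\le k}(c-\pi(x^*,\omega^t)T).
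$$

The summands of $S_k$ have mean zero. Lemma A2 and the inequality $2\sqrt{k\rho\log k}\le k\rho/\sqrt{\log k}+\log^{3/2}k$ give the following for late $k$. If $x,y\in X$, $\zeta\in\partial L_k(x)$ and $\zeta'\in\partial L_k(y)$, then

$$
|\zeta-\zeta'-kH(x-y)|\le\varepsilon k|x-y|+\log^2k. \tag{7}
$$

Here $\varepsilon$ denotes a bounded quantity that tends to zero as $k\to\infty$ and $x,y\to x^*$. Integrating along the segment from $y$ to $x$ gives, with another such $\varepsilon$,

$$
\left|L_k(x)-L_k(y)-\zeta'(x-y)-\tfrac k2(x-y)^\top H(x-y)\right|\le\varepsilon k|x-y|^2+\eta_k. \tag{8}
$$

**LEMMA 6.** *There is a ball $B'\subset B$ about $x^*$ such that the following hold for late $k$.*

(a) *Let $x\in B'\cap X$, and let $x'$ be its projection on the affine hull of $F$. Then $x'\in F$, and both $L_k(x)-L_k(x')$ and $M_k(x)-M_k(x')$ are at least $\kappa k|x-x'|$.*

(b) *The points $y^k$ and $\bar x^k$ lie in $F$, and so does $x^k$ if $x^k\in B'$. Also $y^k\to x^*$, and*

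$$
L_k(x)-L_k(y^k)\ge\kappa k|x-y^k|^2-\eta_k\qquad(x\in X), \tag{9}
$$

$$
k(y^k-x^*)=-H_0^{-1}S_k+o(|S_k|)+O(\log^2k), \tag{10}
$$

$$
|y^k-y^{k-1}|\le C\sqrt{\eta_k/k}. \tag{11}
$$

*The expansion* (10) *also holds with $\hat x^k$ in place of $y^k$.*

**PROOF.** (a) The convex functions $L_k/k$ and $M_k/k$ are at most $f^U+o(1)$ on $B$. The incumbent's cut shows that they are at least $f^*-\Lambda|x-x^*|-o(1)$. Let $\rho$ be small, and let $\zeta$ be a subgradient of either function at a point within $\rho$ of $x^*$. For $|v|=\sqrt\rho$, the subgradient inequality gives

$$
\zeta v\le\nabla f(x^*)v+C\rho+o(1).
$$

Hence $\zeta$ is as close to $\nabla f(x^*)$ as we wish when $\rho$ is small and $k$ is late.

The vector $x-x'$ lies in the tangent cone of $X$ at $x^*$ and is orthogonal to $F_0$. By C2 and compactness, $\nabla f(x^*)(x-x')\ge2\kappa|x-x'|$. Apply the subgradient inequality at $x'$, which lies in $F$ if $B'$ is small.

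(b) The uniform law of large numbers gives $y^k\to x^*$. The assertions about membership in $F$ follow from (a) and Lemma 2. Since $y^k$ is relatively interior to $F$, some $\zeta'\in\partial L_k(y^k)$ has $\Pi\zeta'=0$.

Near $x^*$, (9) follows from (a) and from (8) at $(x',y^k)$. Away from $x^*$, its left side is at least a constant times $k$.

Wp1, each $h(\cdot,\omega^t)$ is differentiable at $x^*$, where it is touched from below by $h^U(\cdot,\omega^t)$. Thus $S_k=\Pi\nabla L_k(x^*)$, and (7) at $(x^*,y^k)$ gives (10). The same argument with $U=V$ applies to $\hat x^k$.

Finally, $L_k(y^{k-1})-L_k(y^k)\le\Lambda|y^k-y^{k-1}|$. Together with (9), this gives (11). ∎

By (10), SD is efficient if and only if $\sqrt k(\bar x^k-y^k)\to0$ in probability.

### 5.2. Following the sample minimizer.

For late $k$ we have $y^{k-1}\in B$, and hence $\min_XM_{k-1}\le\min_XL_{k-1}$. It follows that $\Theta_k\ge Z_{k-1}$. Also $Z_k\le Z_{k-1}+\Lambda|\bar x^{k-1}-y^k|-I_kG_k$. By (9) and (11),

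$$
Z_k\le(1-rI_k)Z_{k-1}+C\sqrt{(Z_{k-1}+\eta_{k-1})/k}. \tag{12}
$$

In particular, $\sqrt{Z_k+\eta_k}$ increases by at most $C/\sqrt k$ in one iteration.

The next lemma applies, at each dyadic scale, the packing argument familiar from the method of Kelley [1960]; see also Lan [2022].

**LEMMA 7.** *Wp1, there is a $\mu_0$ such that, for late $K$, the run $(K,K+\lceil\log^2K\rceil]$ contains an iteration with $D_k\le\mu_0$. Moreover, $Z_k=O(1)$.*

**PROOF.** Put $w=\lceil\log^2K\rceil$ and fix $\mu_0>0$. For $\mu\ge\mu_0$, consider the iterations of the run with $\mu<D_k\le2\mu$. We have $L_{k-1}(x^k)-\min_XL_{k-1}\le D_k$. By (9) and (11), these candidates lie within $C\sqrt{\mu/K}$ of $y^K$.

Cover this part of $X$ by $N$ sets whose diameters are a small multiple of $\sqrt{\mu/K}$. By (8) we can arrange that, for $t$ in the run, a support of $L_t$ at any point of one set is within $\mu/2$ of $L_t$ on that set. For late $K$, the number $N$ can be taken independent of $K$, $\mu$ and $\mu_0$.

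If two of these candidates $x^j,x^k$ with $j<k$ lie in the same set, then F2 and (2) give, for some $t\in[j,k-1]$,

$$
\mu<D_k\le\frac\mu2+\sum_{s=t+1}^{k-1}h^U(x^k,\omega^s)\le\frac\mu2+(k-j)h_{\max}. \tag{13}
$$

So there are at most $N(1+2wh_{\max}/\mu)$ such iterations. Since $D_k=O(K)$, we may sum over $O(\log K)$ values $\mu=2^i\mu_0$. The number of iterations with $D_k>\mu_0$ is thus at most

$$
O(\log K)+4Nwh_{\max}/\mu_0 .
$$

This is less than $w$ when $\mu_0=8Nh_{\max}$ and $K$ is late.

Along the iterations with $D_k\le\mu_0$ we have $x^k\to x^*$, and (4) gives $Z_k\le\mu_0/(1-r)+o(1)$. Their gaps are $O(\log^2k)$, so (12) extends this bound to the whole sequence. ∎

An incumbent that follows $y^k$ closely has to change often.

**LEMMA 8.** *Let $d\ge1$ and $0<\gamma\le1$, and suppose that $Z_k=O(k^{\gamma-1})$ wp1. Then, for late $k$, $m_k\ge\kappa k^{1-\gamma}$ if $\gamma<1$, and $m_k\ge\kappa\log k$ if $\gamma=1$.*

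**PROOF.** By (7) and (9), every $\zeta\in\partial L_k(\bar x^k)$ has $|\Pi\zeta|=O(k^{\gamma/2})$. Define $K_1=1$, $w_j=\lceil K_j^\gamma\rceil$ and $K_{j+1}=K_j+w_j$. Put

$$
\Gamma_j=\Pi\sum_{K_j<t\le K_{j+1}}\bigl(c+\nabla_xh(\bar x^{K_j},\omega^t)\bigr),
$$

where the gradients exist wp1 by C1.

Suppose that block $j$ contains no change. Then Step 2 places the vertices giving these gradients in $U$. Thus $\Gamma_j$ is the difference between projected subgradients of $L_{K_{j+1}}$ and $L_{K_j}$ at the incumbent. Hence there is a random integer $A$ such that $|\Gamma_j|\le A\sqrt{w_j}$ in every late block without a change.

Given the past, $\Gamma_j$ is a sum of $w_j$ bounded i.i.d. vectors. Their covariance tends to $\Pi\Sigma\Pi\ne0$. For each fixed integer $A$, the Berry–Esseen theorem shows that the conditional probability of $|\Gamma_j|>A\sqrt{w_j}$ is eventually bounded away from zero, whatever the conditional mean. By the strong law for martingale differences, these blocks have positive lower density, simultaneously for all $A$.

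The number of blocks up to iteration $k$ has order $k^{1-\gamma}$, or $\log k$ if $\gamma=1$. ∎

### 5.3. The number of changes and the loss of efficiency.

**THEOREM 9.** *Assume A1–A5, C1–C3 and $a>0$.*

(a) *If $d=0$, SD is exact.*

(b) *If $d=1$ and $r<1/2$, then $m_k=k^{1-o(1)}$ wp1, and SD is efficient.*

(c) *If $d\ge2$, then $m_k\asymp\log k$ wp1. The sequence $\sqrt k(\bar x^k-x^*)$ is bounded in probability, but SD is not efficient.*

**PROOF.** (a) This is contained in Lemma 6(b).

(b) Fix $\gamma\in(0,1)$. By (9) and Lemma 8, it suffices to prove that $Z_k=O(k^{\gamma-1})$. We claim that, for late $K$ with $Z_K\ge K^{\gamma-1}$, the run $(K,K+2\lceil\log^2K\rceil]$ contains a change.

Suppose it does not. Choose a coordinate $u$ on the edge $F$ in which the incumbent is at $0$, $H_0=1$, and $y^K$ is at $e>0$. By (8), (9) and Lemma 7,

$$
\kappa K^{\gamma/2-1}\le e\le CK^{-1/2}.
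$$

By (11), $y^k$ is at $(1+o(1))e$ throughout the run. For $u=O(K^{-1/2})$, (7) and (8) give, uniformly over the run,

$$
\begin{aligned}
\text{slope of a support of }L_k\text{ at }u&=K[u-e+o(|u|+e)],\\
L_k(u)-\min_XL_k&=K[\tfrac12(u-e)^2+o(u^2+e^2)].
\end{aligned} \tag{14}
$$

By Lemmas 6 and 7, some candidate in the first half of the run is a point $u=O(K^{-1/2})$ of $F$. Consider any iteration $k$ with such a candidate. The incumbent's cut has slope $-(1+o(1))Ke$, so

$$
(\tfrac12+o(1))Ke^2=Z_{k-1}\le\Theta_k\le(1+o(1))Keu .
$$

Thus $u\ge(\frac12-o(1))e$, and (14) gives $G_k=K[eu-u^2/2+o(u^2)]$. Since the candidate is rejected, $u\ge(2(1-r)-o(1))e$. As $r<1/2$, this implies

$$
u\ge(\tfrac32-r)e,\qquad\text{where }\tfrac32-r>1. \tag{15}
$$

In particular, $u-e$ is comparable to $u$. The cut computed at $u$ therefore has slope $(1+o(1))K(u-e)$. Its value at $u$ exceeds $\min_XL_k$ by $(\frac12+o(1))K(u-e)^2$. It follows that this cut exceeds $\min_XL_k$ at and to the right of $e+\frac34(u-e)$. The incumbent's cut does the same at and to the left of $0$.

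Since $M_k(y^k)\le\min_XL_k$, every minimizer of $M_k$ on $F$ lies between these two points. By Lemma 6(a) and convexity, these are also its only minimizers on $X$. So the next candidate is a point $u'\in F$ with

$$
u'>0,\qquad u'-e\le\tfrac34(u-e).
$$

The argument can now be repeated. Initially $u/e\le K$, so (15) fails after $O(\log K)$ repetitions. This proves the claim.

Now suppose that $Z_k\ge k^{\gamma-1}$ throughout a late run of length $\lceil\log^4K\rceil$ starting at $K$. By the claim, the run contains at least $\kappa\log^2K$ changes. By (12),

$$
Z_k\le(1-rI_k+O(K^{-\gamma/2}))Z_{k-1}
$$

throughout the run. Since $Z_K=O(1)$, the final value is at most $C\exp(-\kappa\log^2K)$, a contradiction. Every such run therefore contains an index with $Z_k<k^{\gamma-1}$. Between these indices $\sqrt{Z_k+\eta_k}$ increases by $O(k^{-1/2}\log^4k)$. Hence $Z_k=O(k^{\gamma-1})$.

(c) Theorem 4 gives $m_k=O(\log k)$, and Lemmas 7 and 8 give the reverse bound. Boundedness in probability follows from Lemma 7, (9) and (10).

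Suppose SD were efficient. Then

$$
\bar x^k-x^*=-H_0^{-1}S_k/k+o_P(k^{-1/2}).
$$

Fix $\lambda>1$ and put $K_j=\lfloor\lambda^j\rfloor$. The vectors $\sqrt{K_j}(\bar x^{K_{j+1}}-\bar x^{K_j})$ would have a nondegenerate normal limit on $F_0$. So the probability of a change in $(K_j,K_{j+1}]$ would tend to one, and $P\{m_{K_J}\ge J/2\}\to1$. It would follow that $\limsup m_k/\log k\ge1/(2\log\lambda)$ wp1. Letting $\lambda\downarrow1$ contradicts Theorem 4. ∎

The loss in (c) can be arbitrarily large. An estimator may be exceptionally accurate at particular distributions, so we follow Le Cam [1953] and prove a statement for almost every member of a family.

Write $\|u\|^2=u^\top Hu$, and fix $v\in F_0$ with $\|v\|=1$. Let $(\mathrm P_{s,b})$ be obtained from (P) by replacing $\tilde\omega$ with $\tilde\omega+sTv$ and $h$ with $h+b$. For small $|s|$ its solution is $x^*_s=x^*+sv$, and $H$ and $\Sigma$ are unchanged. By (10), the limit law of $k(f(\hat x^k)-f^*)$ is the same for all these problems.

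**THEOREM 10.** *Assume the hypotheses of Theorem* 9(c)*, and let $\sqrt p$ be Lipschitz. Let the starting point and the tie-breaking rules be independent of $s$. There are nonrandom $\kappa,b_0,s_0>0$ such that, for every $b\ge b_0$ and almost every $s\in(-s_0,s_0)$, SD applied to $(\mathrm P_{s,b})$ satisfies*

$$
\limsup_{k\to\infty}P\{k(f(\bar x^k)-f^*)\ge\kappa\sqrt b\}\ge\tfrac13 .
$$

**PROOF.** For small $|s|$ and large $b$, the assumptions of this section hold for $(\mathrm P_{s,b})$, with $a\ge b$.

The Hellinger distance between the laws with parameters $s$ and $s'$ is $O(|s-s'|)$. The laws of $K$ observations are therefore within $A\sqrt K|s-s'|$ in total variation, for a nonrandom constant $A$. Put $\delta=1/(512A)$ and

$$
\psi_K(s)=P_s\{\sqrt K\,\|\bar x^K-x_s^*\|<\delta\}.
$$

The events defining $\psi_K$ at the sixteen points $s_j=s+2j\delta/\sqrt K$, $0\le j<16$, are disjoint. Each $P_{s_j}$ is within $1/16$ of $P_s$, so $\sum_j\psi_K(s_j)\le2$. Integrate over an arbitrary interval and apply Fatou's lemma. This shows that $\liminf_K\psi_K(s)\le1/8$ for almost every $s$. Fix such an $s$, and write $x^*$ for $x_s^*$.

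Let $\tau=E\|H_0^{-1}S_1\|^2$, and let $\lambda$ be the largest integer with $\lambda^2(\delta^2+9\tau)<rb$. For large $b$, $\lambda$ has order $\sqrt b$. By (10) and Kolmogorov's maximal inequality, there is a subsequence of $K$ along which, with probability at least $3/4-o(1)$,

$$
K\|\bar x^K-x^*\|^2\ge\delta^2,\qquad \max_{K\le k\le\lambda K}k\|y^k-x^*\|^2\le9\tau\lambda .
$$

We work on this event, discarding a further set of probability $o(1)$ so that the estimates for late iterations apply. Suppose $K\|\bar x^K-x^*\|^2<\lambda\delta^2$. Then (8) gives, for $K<k\le\lambda K$,

$$
L_k(\bar x^K)-\min_XL_k\le\lambda^2\delta^2+9\tau\lambda+o(1)<rb .
$$

By Lemma 3(b), a late change has $G_k\ge rb$. There can thus be no first change in $(K,\lambda K]$, and so $\lambda K\|\bar x^{\lambda K}-x^*\|^2\ge\lambda\delta^2$.

Consequently, for $k=K$ or for $k=\lambda K$,

$$
P\{k\|\bar x^k-x^*\|^2\ge\lambda\delta^2\}\ge\tfrac38-o(1).
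$$

The result follows because $f(\bar x^k)-f^*=(\frac12+o(1))\|\bar x^k-x^*\|^2$ wp1. ∎

## 6. A modified update.

The negative results all come from the sum in (2), which does not become small near $x^*$. Consider the following replacement for Step 3c.

**Step 3c′.** Add $cx+\pi(\bar x^{k-1},\omega^k)(\omega^k-Tx)$ to every other cut.

This multiplier is available from Step 2, so no further subproblem is solved. Higle and Sen [1991, §2.2] already allow any dual feasible update, and Yakowitz [1994] also proposed an alternative to Step 3c. We claim no novelty for the rule itself, only for the following consequences.

**THEOREM 11.** *Assume A1, A2 and A4, and use Step* 3c′*. For every $d$ and every $r\in(0,1)$, the resulting method is exact if $\Omega$ is finite, and efficient if C1–C3 hold.*

**PROOF.** Every cut is now a sum of $k$ minorants, one for each $\ell_t$. Thus $M_k\le L_k$ everywhere, and neither A3 nor $a>0$ is needed. In (2), the term $h^U(x,\omega^s)$ is replaced by

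$$
\rho_s(x)=h^U(x,\omega^s)-\pi(\bar x^{s-1},\omega^s)(\omega^s-Tx),\qquad 0\le\rho_s(x)\le2\Lambda|x-\bar x^{s-1}|.
$$

The proofs of Lemmas 1, 2, 3(a), 6 and 7 do not use A5. They remain valid with $2\Lambda\operatorname{diam}X$ in place of $h_{\max}$. So do the three observations in the proof of Theorem 5.

Let $\Omega$ be finite. For late $s$ we have $\bar x^{s-1}\in B_0$, and so $\rho_s(x^*)=0$. The argument given for $a=0$ in Theorem 5(a) now applies to every late run of length $N+1$. The method is therefore exact.

Let C1–C3 hold. By Lemma 7, (9) and (11), the incumbents in a late run $(K,K+w]$, with $w=\lceil\log^2K\rceil$, lie within $O(K^{-1/2})$ of $y^K$. Repeat the proof of Lemma 7 with an arbitrary fixed $\mu_0>0$. The sum in (13) is now at most

$$
Cw\left(\sqrt{\mu/K}+K^{-1/2}\right).
$$

For late $K$ this is less than $\mu/2$, for all $\mu\ge\mu_0$. Each covering set thus contains at most one of the candidates being counted. Only $O(\log K)$ iterations of the run have $D_k>\mu_0$.

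As before, $\limsup Z_k\le\mu_0/(1-r)$. Since $\mu_0$ is arbitrary, $Z_k\to0$ wp1. Efficiency follows from (9) and (10). ∎

## 7. Conclusions.

When the lower bound on the recourse cost is slack at the optimum, the two cuts that SD keeps current are enough on an edge of $X$ in the cases treated here. They are not enough on a face of higher dimension. Under quadratic growth, the incumbent then changes only $O(\log k)$ times. Runs without a change whose length is proportional to $k$ must therefore occur, even when no incumbent is ever optimal. Such a run is not evidence that the incumbent sequence has ended. Step 3c′ removes the associated loss of accuracy without additional subproblems.

Several cases remain open. We have not settled the continuous case with $d=1$ and $r\ge1/2$, or the degenerate discrete case with $a>0$ and $d\le1<\dim\partial f(x^*)$. For the original update we have not treated infinitely many outcomes with $a=0$. We do not know whether the first bound in Theorem 4 is sharp. Multiple optima and trust regions are outside our analysis, as are proximal masters, apart from the remark in §4.

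## Appendix.

In the following two lemmas $U$ is a fixed nonempty subset of $V$. There are finitely many such subsets, so the conclusions also hold for the random set used in the text.

**LEMMA A1.** *Let $\nu_k$ be the least nonnegative number such that, on $X$,*

$$
|L_k(x)-L_k(x^*)-k[f^U(x)-f^U(x^*)]|\le\nu_k|x-x^*|.
$$

*Then, wp1, $\nu_k=O(\sqrt{k\log\log k})$ and $\sum_{t\le k}\nu_t^2/t^2=O(\log k)$.*

**PROOF.** Order $U$, and select the first maximizing vertex at each $(x,\omega)$. For fixed $x$, the set of $\omega$ selecting a given vertex is an intersection of at most $|U|$ open or closed half-spaces. Such sets form a Vapnik–Chervonenkis class $\mathcal C$. Integrating the selected subgradients from $x^*$ to $x$ gives

$$
\nu_k\le C\sup_{A\in\mathcal C}\Bigl|\sum_{t\le k}(1_A(\omega^t)-P(A))\Bigr|.
$$

For such a class, the expectation of this supremum is at most $C\sqrt k$, with $C$ nonrandom (van der Vaart and Wellner [1996, §§2.6 and 2.14]).

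Let $2^{i/2}\beta_i$ be the largest value of the same supremum for the sums over $2^i\le t\le k$, as $k$ ranges over $[2^i,2^{i+1})$. The $\beta_i$ are independent. The bounded differences inequality, in its exponential form, and Doob's maximal inequality give

$$
P\{\beta_i>C+u\}\le e^{-2u^2}.
$$

By the Borel–Cantelli lemma and the strong law, $\beta_i=O(\sqrt{\log i})$ and $\sum_{i\le j}\beta_i^2=O(j)$ wp1. For $2^j\le k<2^{j+1}$,

$$
\nu_k\le C\sum_{i\le j}2^{i/2}\beta_i,\qquad\text{so that}\qquad \frac{\nu_k^2}{k}\le C\sum_{i\le j}2^{(i-j)/2}\beta_i^2 .
$$

Both assertions follow. ∎

Part (b) of the next lemma is an oscillation bound of the type introduced by Bahadur [1966]. Chen, Fu, Tu and Zhang [2026] prove such a bound for recourse problems. We include a proof under our assumptions.

**LEMMA A2.** *Assume C1.*

(a) *$f^U$ is twice continuously differentiable. If $h^U(x^*,\cdot)=h(x^*,\cdot)$ on $\Omega$, then $f^U$ and $f$ have the same value, gradient and Hessian at $x^*$.*

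(b) *For late $k$, all $x,y\in X$, $\zeta\in\partial L_k(x)$ and $\zeta'\in\partial L_k(y)$,*

$$
|\zeta-\zeta'-k[\nabla f^U(x)-\nabla f^U(y)]|\le C\left(\sqrt{k|x-y|\log k}+\log k\right).
$$

**PROOF.** In the coordinates of C1, write $h^U(x,\omega)=\varphi^U(\omega-Tx)$, where $\varphi^U$ is convex and polyhedral.

(a) We have $f^U(x)=cx+\int\varphi^U(z)p(z+Tx)\,dz$. The distributional derivatives of $\varphi^U$ of order at most two are locally finite measures. Their convolutions with a continuous, compactly supported function are continuous. This proves smoothness.

Under the stated condition, $\varphi^U=\varphi^V$ on the open set $\{z\mid p(z+Tx^*)>0\}$. Their distributional derivatives agree there too, which gives the second assertion.

(b) The kinks of $\varphi^U$ lie in finitely many hyperplanes. The gradients of $\ell_t$ at $x$ and $y$ coincide unless $\omega^t-Tx$ is within $|T|\,|x-y|$ of one of them. This event has probability $O(|x-y|)$. The difference of the gradients is therefore bounded and has variance $O(|x-y|)$.

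Take a $1/k$-net of $X$ with $O(k^n)$ points. Bernstein's inequality, a union bound and the Borel–Cantelli lemma give the assertion for all pairs of net points. They also show that, at each net point $x$, only $O(\log k)$ of the vectors $\omega^t-Tx$ lie within $|T|/k$ of a hyperplane. Moving from any point of $X$ to a nearest net point thus changes a subgradient of $L_k$ by $O(\log k)$, and changes $k\nabla f^U$ by $O(1)$. ∎
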